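# Online Feature Selection with Limited Memory: The Exact Tradeoff among Samples, Memory and Scans, and Its Asynchronous Version

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies feature selection when the $p$ features are read one at a time and few of them fit in memory. Existing guarantees describe particular algorithms. They do not determine how much memory, or how many scans, the task requires.

We determine both when a fixed number of relevant features is hidden among independent irrelevant ones and there are $n\sim c\log p$ samples. The relevant features may depend on each other and on the label in any way that has finite mutual information. An explicit rule tells which features can be acquired with $p^{\mu}$ bits, scan by scan, for every $\mu\in[0,1)$ apart from finitely many critical values. A substitution algorithm that does not know the distribution acquires these features, and no algorithm acquires any other. The rule remains exact for asynchronous workers with arbitrary delays and limited communication, provided that they do not read the same feature concurrently. This proviso is necessary: concurrent readers can sometimes use coding to lower the memory from $p^{1-o(1)}$ to $p^{\varepsilon}$.

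**Keywords:** Feature Selection; Streaming Algorithms; Memory Lower Bounds; Asynchronous Computation

## 1. INTRODUCTION

A batch feature selector has the whole data matrix at hand. An online selector receives the columns one at a time and must decide which few to keep. Yang, Fujimaki, Kusumura and Liu [26] proposed online substitution (OS) for this setting. It holds $s$ columns, and a new column enters by displacing the weakest one. They also gave an asynchronous version, Asy-OS. Their analysis shows that the steps become small and bounds the loss at a fixed point. Recovery of the correct features was examined by experiment, where two or three scans appeared to suffice.

Three questions lie behind that work:

- How much memory is needed to find the features that batch selection finds?
- How many scans are needed?
- What is lost when workers act on stale information?

We answer them for all algorithms at once. Let $Z_1,\dots,Z_s$ be the relevant features, each with marginal law $\gamma$, and let $Y$ be the label. For $B\subseteq S:=\{1,\dots,s\}$ define

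$$I(B)=\mathrm{KL}\big(P_{Z_B,Y}\,\big\|\,\gamma^{\otimes B}\otimes P_Y\big),\qquad W(B)=c\,I(B)-|B|. \tag{1}$$

For independent features, $I(B)$ is the mutual information between $Z_B$ and $Y$. In units of $\log p$, $W(B)$ is the evidence for $B$ minus the cost of naming its columns. For $j\notin A$ define

$$\lambda(j\mid A)=\max_{C\subseteq A}W(C)-\max_{B\subseteq A}W(B\cup\{j\}). \tag{2}$$

Informally, our main result is the following.

> A machine with $p^\mu$ bits that holds the relevant features in $A$ can acquire feature $j$ when it arrives if $\lambda(j\mid A)<\mu$, and cannot if $\lambda(j\mid A)>\mu$.

If the first maximum in (2) is attained at $A$, then $\lambda(j\mid A)=1-c\,I(Z_j;Z_A,Y)$. This is the familiar criterion of forward selection. In general $\lambda$ is larger. A machine may hold a relevant column among many false candidates without knowing which one it is, and each false candidate makes further irrelevant columns look promising. Formula (2) measures this effect exactly.

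Our contributions are these:

- We give a substitution algorithm that attains the rule. Its only parameters are $s$ and the number of slots (Theorem 1).
- We prove a matching impossibility result. It allows arbitrary sketches, unlimited computation and full knowledge of the distribution (Theorem 2).
- We derive the optimal memory exponent and the limiting optimal success probability after each number of scans (Theorem 3).
- We show that concurrent reads of a shared feature pool can break the rule (Theorem 4).

To our knowledge, no such characterization was previously available.

### Notations and Definitions

- $n$ and $p$ count samples and features, and $[p]=\{1,\dots,p\}$.
- $\mathbf x_i\in\mathbb R^n$ is column $i$, and $\mathbf y\in\mathbb R^n$ is the label vector.
- $J_j\in[p]$ is the position of relevant feature $j$, and $J_B=\{J_j:j\in B\}$.
- $B+j$ abbreviates $B\cup\{j\}$.
- Logarithms are natural unless marked otherwise. Limits are taken as $p\to\infty$.
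- "With high probability" means with probability $1-o(1)$.

## 2. RELATED WORK

We review batch selection, streaming selection, and lower bounds under memory or communication constraints.

### 2.1 Batch Feature Selection

Without a memory limit, the sample complexity of support recovery in general models is governed by mutual information [2, 22]. Condition (5) below is the criterion from that literature. Testing each feature separately goes back to Malyutov and Mateev [18], and Fletcher, Rangan and Goyal [12] analyzed sequential detection in linear models. These are particular procedures with small memory.

Our score adapts the empirical information used in universal decoding [9, 17]. Its optimization over subsets resembles threshold formulas for planted subgraphs [16]. The idea that some features become learnable only after others also appears in the staircase property of [1].

### 2.2 Streaming Feature Selection

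Grafting [20] and OS [26] select by optimizing a loss. Alpha-investing [28], OSFS [25] and SAOLA [27] select by statistical criteria. For weakly submodular objectives, Elenberg et al. [11] give a constant-factor approximation in random order and an impossibility result in worst-case order. Given an independence oracle, forward-backward selection with one extra run finds the Markov blanket in a faithful Bayesian network [5]. None of these works determines the memory needed at a given sample size and number of scans.

### 2.3 Memory and Communication Lower Bounds

Most statistical lower bounds of this kind stream or partition the *samples* [6, 10, 13, 23, 24]. For partitioned *features*, [7] bounds the rounds of a restricted class of convex optimization methods. The recent work [8] determines the order of the communication needed for linear regression at the lasso rate.

Our converse uses two standard tools from the study of set disjointness [4, 21]: the rectangle property of protocols and the superadditivity of relative entropy. Its induction is in the spirit of pointer-chasing bounds [19]. The new steps are a bound on what unidentified features reveal about the next feature (Lemma 8) and an induction over the causal order (Lemma 9). The protocol in Theorem 4 is due to Babai, Gál, Kimmel and Lokam [3]. We observe that it can be run on a feature stream.

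## 3. ALGORITHM

We first fix the problem. Draw $n$ independent rows from the law $P$ of the real variables $(Z_1,\dots,Z_s,Y)$. This gives columns $\mathbf z_1,\dots,\mathbf z_s$ and $\mathbf y$. Choose distinct positions $J_1,\dots,J_s$ uniformly in $[p]$ and set $\mathbf x_{J_j}=\mathbf z_j$. All other columns are *irrelevant*: they are drawn independently from $\nu:=\gamma^{\otimes n}$. The goal is to find $J_S$.

There are $q$ machines, each with a state of $m$ bits. They have free access to $\mathbf y$ and to a shared random seed. A *schedule* is a sequence of operations of two kinds, chosen independently of the data:

- $\mathrm{load}(a,i)$: machine $a$ replaces its state by a function of that state and $\mathbf x_i$.
- $\mathrm{send}(a,b)$: machine $b$ replaces its state by a function of the states of $a$ and $b$.

An algorithm specifies these functions, which may be any measurable maps and may differ at every operation. A final operation reads machine 1 and produces the output. A delayed message is a pair of sends through a buffer machine. A *scan* loads every column once.

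### 3.1 Information Substitution Algorithm

Let $d=\lceil\log\log n\rceil$. The algorithm clips every entry to $[-d,d]$ and rounds it down to a multiple of $2^{-d}$. Write $\hat H$ for the empirical entropy of the rounded data. For a set $B$ of column indices, put

$$\hat I(B)=\sum_{i\in B}\hat H(\mathbf x_i)+\hat H(\mathbf y)-\hat H(\mathbf x_B,\mathbf y),\qquad \hat W(B)=\frac{n\,\hat I(B)}{\log p}-|B|.$$

The *cost* of column $i$ relative to a retained set $R$ is

$$\hat\lambda(i\mid R)=\min_{B\subseteq R\setminus\{i\},\ |B|<s}\ \ \max_{C\subseteq B}\ \big[\hat W(C)-\hat W(B+i)\big]. \tag{3}$$

The minimum finds the retained columns that best support $i$. The maximum charges for the possibility that these supporters are irrelevant themselves.

```
Algorithm 1: Information Substitution (IS).
Data: label y, sparsity s, number of slots M >= s.
Result: retained set R and selected set.
1  R = empty set;
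2  for each loaded column i do
3      compute the cost of i by (3);
4      insert i into R with this cost
       (if i is already in R, keep the smaller of its two costs);
5      if |R| > M then remove a column of largest recorded cost;
6  end
7  select an s-element subset of R of largest empirical information.
```

The state takes $Mp^{o(1)}$ bits. For fixed $s$, a load requires $O(M^{s-1})$ entropy evaluations, which is a constant when $M=s$.

### 3.2 Asynchronous Information Substitution Algorithm

In Asy-IS every machine handles its loads as in Algorithm 1 and handles incoming messages as in Algorithm 2. No machine waits or needs to know the delays.

```
Algorithm 2: Asy-IS, on receiving the retained set R' of another machine.
1  R = union of R and R', keeping the smaller cost of any duplicate;
2  while |R| > M do remove a column of largest recorded cost.
```

## 4. THEORETICAL ANALYSIS

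This section states the results. All proofs are in Appendix A.

**Assumption 1. (Data.)** *The integer $s$ and the law $P$ are fixed, every $Z_j$ has law $\gamma$, $I(S)<\infty$, and $n/\log p\to c\in(0,\infty)$.*

This assumption holds throughout. The chain rule gives

$$I(B+j)-I(B)=I(Z_j;Z_B,Y)\qquad(j\notin B). \tag{4}$$

The right side is nonnegative and grows with $B$. Hence $W$ is supermodular and $\lambda(j\mid A)\le1$.

**The capture rule.** Fix $\mu\in[0,1)$, a schedule and the positions. Give each machine $a$ a set $A_a\subseteq S$, initially empty, and update the sets as follows:

- At $\mathrm{send}(a,b)$, replace $A_b$ by $A_a\cup A_b$.
- At $\mathrm{load}(a,J_j)$ with $j\notin A_a$, add $j$ to $A_a$ if $\lambda(j\mid A_a)<\mu$. We then say that $j$ is *captured*.

Let $A^*$ be the final set of machine 1. It depends on the positions but not on the entries of the data.

We also use the *batch condition*

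$$W(S)>W(C)\quad\text{for every }C\subsetneq S. \tag{5}$$

If one of these inequalities is strictly reversed, recovery is impossible even with unlimited memory (Appendix A.3).

### 4.1 Guarantee for IS and Asy-IS

**Theorem 1.** *Let $\mu\in[0,1)$ and $M=\max\{s,\lceil p^\mu\rceil\}$. With high probability, the following holds for all schedules simultaneously. The final retained set of machine 1 contains $J_{A^*}$. If $A^*=S$ and (5) holds, the selected set equals $J_S$.*

### 4.2 Optimality among All Algorithms

Following Lamport [15], one operation *causally precedes* another if a time-ordered chain of operations joins them, each reading the machine written by the one before.

**Assumption 2. (Schedule.)** *One of the following holds.*

*(a) There are $O(p)$ loads, $p^{o(1)}$ machines and $p^{o(1)}$ sends. For all but $o(p)$ columns, the loads of that column are totally ordered by causality.*

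*(b) There is one machine, and it makes $p^{o(1)}$ scans in a fixed order.*

Case (a) includes a single machine that reshuffles the columns or samples them with replacement. It also includes workers that own disjoint sets of columns, with any speeds and delays. Some limit on sends is needed, since a worker that reports after every load can forward its raw columns.

Call $\mu$ *regular* if it is none of the finitely many values $\lambda(j\mid A)$.

**Theorem 2.** *Let $\mu\in[0,1)$ be regular and let Assumption 2 hold. Consider any algorithm with $m\le p^{\mu+o(1)}$.*

*(i) Replace every column $\mathbf x_{J_j}$ with $j\notin A^*$ by a fresh irrelevant column, leaving $\mathbf y$ unchanged. This changes the joint law of the positions and the output by $o(1)$ in total variation.*

*(ii) Fix $\varepsilon>0$. If the output is a list of at most $p^{1-\varepsilon}$ indices, then with high probability it contains no $J_j$ with $j\notin A^*$.*

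Thus a feature that the rule misses has no detectable effect on the output and cannot even be shortlisted. At the level of the memory exponent, nothing improves on keeping the best columns seen so far.

### 4.3 Optimal Memory and Number of Scans

Define

$$\mu^*=\max_{A\subsetneq S}\ \min_{j\notin A}\ \lambda(j\mid A). \tag{6}$$

A *phase* is a stretch of the schedule within which every column has a load that is followed by a chain of sends to every other machine. On one machine, a scan is a phase.

**Theorem 3.** *Assume (5) and let $\mu\in[0,1)$.*

*(a) If $\mu>\mu^*$, then IS and Asy-IS with $M=\max\{s,\lceil p^\mu\rceil\}$ recover $J_S$ with high probability in $s$ phases. In particular, $s$ slots per machine suffice when $\mu^*<0$.*

*(b) If $\mu<\mu^*$, every algorithm with $p^{\mu+o(1)}$ bits in total recovers $J_S$ with probability $o(1)$. This holds on every schedule with $O(p)$ loads, whatever its sends, and also for $p^{o(1)}$ scans in a fixed order.*

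*(c) Let $\mu$ be regular, and let one machine with $p^{\mu+o(1)}$ bits make a fixed number $T$ of scans in a fixed order. Its best limiting success probability is the fraction of the $s!$ arrival orders for which the capture rule gives $A^*=S$. IS attains this value.*

In [26], greater staleness calls for a smaller step and so weakens the bound on the final loss. Theorem 3 shows that in our model staleness need only delay the answer. It changes neither the required sample size nor the memory exponent.

### 4.4 Concurrent Loads

The ordering condition in Assumption 2(a) cannot be removed.

**Theorem 4.** *For every $\varepsilon>0$ there are a law $P$ and a constant $c$ satisfying (5), a schedule with $O(p)$ loads and $O(1)$ machines and sends, and an event $E$ on the positions whose probability is bounded away from zero, such that:*

*(i) on $E$, $A^*\ne S$ for every $\mu\in[0,1)$;*

*(ii) given $E$, an algorithm with $m\le p^\varepsilon$ recovers $J_S$ with high probability.*

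In this construction each worker misses one message, and all workers scan the same columns. If they divided those columns among themselves instead, Theorem 2 would force $p^{1-o(1)}$ bits.

## 5. EXAMPLES

We evaluate the formulas, beginning with the two synthetic models of [26] at fixed $s$. These are calculations; we report no experiments.

**Linear regression.** Let $Y=\sum_jw_jZ_j+\sigma G$ with independent standard Gaussian $Z_j$ and $G$. Then

$$I(B)=\frac12\log\frac{v(\emptyset)}{v(B)},\qquad v(B)=\sigma^2+\sum_{j\notin B}w_j^2 .$$

Given $r_1,\dots,r_s>0$ and $\rho>1$, take $w_j^2=\rho^{-(r_1+\dots+r_{j-1})}$, $\sigma^2=\rho^{-(r_1+\dots+r_s)}$ and $c=2/\log\rho$. Each $v(B)$ is within a factor $s+1$ of its largest term. So, as $\rho\to\infty$,

$$c\,I(B)\to\sum_{k:\ \{1,\dots,k\}\subseteq B}r_k .$$

In this limit $\lambda(j\mid A)=1$ unless $A$ contains $1,\dots,j-1$, and

$$\mu^*=\min\Big\{1,\ \max_{l\le j}\ \sum_{k=l}^{j}(1-r_k)\Big\}.$$

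Shortfalls of evidence therefore accumulate. For $r=(0.6,0.6,3)$, batch recovery is possible and the forward selection criterion suggests memory $p^{0.4}$. The true exponent is $0.8$.

**Number of scans.** In the same model take every $r_k=2$, fix $\mu\in[0,1)$, and let $\rho$ be large. The features can be captured only in the order $1,\dots,s$. When columns are scanned in increasing order, the number of scans required is exactly

$$1+\#\{k:J_{k+1}<J_k\}.$$

This many scans suffice with $s$ slots, and one fewer fails with $p^\mu$ bits. The mean is $(s+1)/2$. The best limiting success probability with two scans is $(2^s-s)/s!$, which is below $0.0003$ for $s=10$.

**Classification.** Let $Y=\mathrm{sign}(Z_1+Z_2)$ with independent standard Gaussian features. Since $\Pr(Y=1\mid Z_1)$ is uniform on $[0,1]$, we have $I(\{1\})=\log2-\frac12$, while $I(S)=\log 2$. Condition (5) reads $c>2/\log2\approx2.89$, and $\mu^*=1-c(\log2-\frac12)$. Just above the batch threshold the memory must be about $p^{0.44}$. Two slots suffice once $c>5.18$.

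**Markov blankets.** For large $c$, (2) and (4) show that $\lambda(j\mid A)$ equals $1$ if $Z_j$ is independent of $(Z_A,Y)$ and is negative otherwise. Suppose $P$ is faithful to a Bayesian network in which $S$ is the Markov blanket of $Y$. The first scan captures the parents and children of $Y$, and the second captures the other parents of those children. So two scans with $s$ slots suffice. This is a limited-memory counterpart of the result in [5].

## 6. CONCLUSIONS

The function (2) determines the samples, memory and scans needed for online feature selection in the model studied here. One substitution algorithm is optimal for every distribution in this model, on every schedule satisfying Assumption 2.

The results require fixed $s$ and independent irrelevant columns. They determine memory up to a factor $p^{o(1)}$ and leave the critical values of $\mu$ undecided. The exact tradeoff under concurrent loads remains open, and Theorem 4 shows that it must differ from the capture rule.

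## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

Rounding leaves $\kappa=2d\,2^d+1=(\log n)^{O(1)}$ possible values. Since $n=O(\log p)$, at most $s+1$ rounded vectors have at most $(n+1)^{\kappa^{s+1}}=p^{o(1)}$ joint types.

**Lemma 5.** *For every $B\subseteq S$, $\hat W(J_B)\to W(B)$ in probability.*

*Proof.* The empirical law of the rounded $(Z_B,Y)$ is at $\ell_1$ distance $t=O_P(\sqrt{\kappa^{s+1}/n})$ from its true law. The entropies in $\hat I(J_B)$ therefore have errors at most $t\log(\kappa^{s+1}/t)$ for small $t$ [9], and this tends to zero.

The rounding partitions are nested and generate the Borel sets. Relative entropy restricted to such partitions converges to the unrestricted value [14]. So the information of the rounded variables tends to $I(B)$. ∎

**Lemma 6.** *Fix $\theta\in\mathbb R$. Consider pairs $(C,D)$ where $C\subseteq J_S$, $D$ is a nonempty set of irrelevant indices, and $|C|+|D|\le s$. The expected number of such pairs with*

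$$\hat W(C)-\hat W(C\cup D)\le\theta \tag{7}$$

*is at most $p^{\theta+o(1)}$.*

*Proof.* Condition on the positions, the relevant columns and $\mathbf y$. Let $\bar\gamma$ be the rounded version of $\gamma$, and let $\hat\gamma_i$ be the empirical law of rounded column $i$. By the method of types [9], a given conditional type of $\mathbf x_D$ given $(\mathbf x_C,\mathbf y)$ has probability at most $e^{-n\Delta}$, where

$$\Delta=\sum_{i\in D}\big[\hat H(\mathbf x_i)+\mathrm{KL}(\hat\gamma_i\|\bar\gamma)\big]-\hat H(\mathbf x_D\mid\mathbf x_C,\mathbf y)\ \ge\ \hat I(C\cup D)-\hat I(C).$$

Inequality (7) says that $n[\hat I(C\cup D)-\hat I(C)]\ge(|D|-\theta)\log p$. Summing over types, it has probability at most $p^{\theta-|D|+o(1)}$. For each $k\le s$ there are at most $2^sp^k$ pairs with $|D|=k$. ∎

*Proof of Theorem 1.* Choose $\delta>0$ so that $\lambda(j\mid A)<\mu$ implies $\lambda(j\mid A)\le\mu-2\delta$. Put $\theta=\mu-\delta$. By Lemma 5 we may assume that $|\hat W(J_B)-W(B)|\le\delta/2$ for all $B$.

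Call column $i$ *cheap* if $\hat\lambda(i\mid[p])\le\theta$. Suppose $i$ is cheap and irrelevant, and let $B$ attain the minimum in (3). Then $C=B\cap J_S$ and $D=(B\setminus C)+i$ satisfy (7). Each pair accounts for at most $s$ columns, so by Lemma 6 the expected number of cheap irrelevant columns is at most $p^{\mu-\delta+o(1)}$.

By Markov's inequality, this number is at most $M-s$ with high probability. This includes the case $\mu=0$, where the expectation tends to zero. So we may assume that at most $M$ columns are cheap. Every recorded cost of $i$ is at least $\hat\lambda(i\mid[p])$. Hence a column with recorded cost at most $\theta$ is never removed.

We claim that each machine $a$ always retains $J_j$ with recorded cost at most $\theta$, for every $j\in A_a$. Sends preserve this property. Suppose a load captures $j$, and let $B\subseteq A_a$ maximize $W(B+j)$. The columns $J_B$ are retained by induction, so the new cost is at most

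$$\max_{C\subseteq B}\big[W(C)-W(B+j)\big]+\delta\ \le\ \lambda(j\mid A_a)+\delta\ \le\ \theta .$$

This proves the claim. None of the events used depends on the schedule.

Finally, assume (5) and choose $\delta'>0$ with $W(S)\ge W(C)+3\delta'$ for all $C\subsetneq S$. Lemma 6 with $\theta=-\delta'$ shows that, with high probability, $\hat W(C\cup D)<\hat W(C)+\delta'$ for all the pairs considered there. Together with Lemma 5, this makes $J_S$ the unique maximizer of $\hat I$ among $s$-element subsets of $[p]$. It is therefore selected whenever it is retained. ∎

### A.2 Proof of Theorem 2

We first hide each relevant feature in a large block of columns that the schedule treats alike. We then show that the uncaptured features can be removed from their blocks.

**Reduction to blocks.** Consider case (a) of Assumption 2. Let an extra machine, which never sends, load each column that is otherwise never loaded. There are now at most $Tp$ loads for some constant $T$.

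Put $K=\lceil\log p\rceil$. Cut each machine's sequence of loads at every send in which that machine takes part. Cut further so that each piece has at most $\lceil p/K\rceil$ loads. Call the pieces *segments*. This can be done with $F=p^{o(1)}$ segments. All loads in a segment have the same causal relation to each operation outside it. So causality induces a partial order $\prec$ on segments.

Put two columns in the same *class* if they occur in the same set of segments. Choose integers $L\to\infty$ so slowly that $L\le\sqrt K$ and $(F+1)^L=p^{o(1)}$. Then:

- At most $Tp/L$ columns occur in more than $L$ segments.
- The other columns form at most $(F+1)^L$ classes. At most $p/L$ of these columns lie in classes of size below $p/(L(F+1)^L)$.
- A column that occurs in at most $L$ segments shares a segment with at most $L\lceil p/K\rceil=o(p)$ columns.

Let $\Gamma_j$ be the class of $J_j$. With high probability, every $|\Gamma_j|\ge p^{1-o(1)}$, no segment contains two relevant columns, and the segments containing any given $J_j$ are totally ordered.

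In case (b), cut every scan at the same places into $K$ nearly equal segments. Again $F=p^{o(1)}$, and the same three properties hold with high probability.

These properties depend only on the classes. Condition on classes that have them. The $\Gamma_j$ are then disjoint, and the $J_j$ are independent and uniform in them. *Block $j$* consists of the columns indexed by $\Gamma_j$. Condition also on the seed and on all columns outside the blocks. Every estimate below is uniform over these conditionings.

A segment containing $J_j$ is a *visit of $j$*. It contains no column of any other block, and segments that are not visits contain no block columns. The *message* of a visit is the state of its machine when the visit ends. We have:

1. The message of a visit $v$ of $j$ is a function of $\mathbf y$, block $j$, and the messages of the visits $u\prec v$.
2. The output is a function of $\mathbf y$ and the messages in the set $U^*$ of visits that causally precede it.
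3. The visits of each $j$ are totally ordered.
4. The messages have at most $\beta$ bits in total, where $\beta=p^{\mu+o(1)}$ and $\beta\to\infty$.

Call a set $U$ of visits *closed* if it contains all predecessors of its members. Let $\pi_U$ be its messages, and let $A(U)$ be the set of features captured during its visits. At the start of a visit $v$, the machine's set in the capture rule is $A(\{u:u\prec v\})$. Also $A^*=A(U^*)$. All these sets are determined by the classes.

Let $h=(\mathbf y,\mathbf z_1,\dots,\mathbf z_s,J_1,\dots,J_s)$. For $A\subseteq S$, define a law $\mathbb P_A$ as follows. Draw $h$ as before and set $\mathbf x_{J_j}=\mathbf z_j$ for $j\in A$. Draw all other block columns independently from $\nu$. The true data have law $\mathbb P_S$, and the modified data of Theorem 2(i) have law $\mathbb P_{A^*}$.

**Lemma 7.** *Let $\mathcal R\subseteq(\mathbb R^n)^N$ have $\nu^{\otimes N}$-measure $r>0$. Let $r(i,\mathbf x)$ be the measure of its section where column $i$ equals $\mathbf x$. Then for $0<\eta<1$,*

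$$\sum_{i=1}^N\nu\{\mathbf x:r(i,\mathbf x)<(1-\eta)r\}\le2\eta^{-2}\log(1/r).$$

*Proof.* The law $\nu^{\otimes N}$ conditioned on $\mathcal R$ has relative entropy $\log(1/r)$ with respect to $\nu^{\otimes N}$. Its $i$-th marginal has density $f_i=r(i,\cdot)/r$. Relative entropy with respect to a product law is superadditive, so

$$\sum_i\int(f_i\log f_i-f_i+1)\,d\nu\le\log(1/r).$$

The integrand is nonnegative, and it is at least $(1-f_i)^2/2$ where $f_i\le1$. ∎

The next lemma is the source of formula (2). An observer may inspect every block in full, but is not told the positions.

**Lemma 8.** *Let $j\notin A$ and $\lambda(j\mid A)>\mu$. Let $\mathcal D\subseteq\Gamma_j\times\mathbb R^n$ be a set determined measurably by $\mathbf y$ and the blocks. Suppose its measure under $\mathrm{Unif}(\Gamma_j)\otimes\nu$ is always at most $p^{\mu-1+o(1)}$. Then $\mathbb P_A\big((J_j,\mathbf z_j)\in\mathcal D\big)=o(1)$.*

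*Proof.* Write $\lambda=\lambda(j\mid A)$. Let $g_B$ be the density of $(\mathbf z_B,\mathbf y)$ with respect to $\nu^{\otimes B}\otimes P_Y^{\otimes n}$. These densities exist because $I(S)<\infty$, and we take each $g_B$ to be the integral of $g_S$ over the other columns. By the law of large numbers,

$$g_B(\mathbf z_B,\mathbf y)=p^{\,cI(B)+o_P(1)}. \tag{8}$$

Let $C$ maximize $W$ among subsets of $A$. Consider

$$V=\big(\mathbf y,\ (J_k)_{k\in C},\ \text{all blocks},\ J_j,\ \mathbf z_j\big).$$

Let $\mathbb Q$ be the law under which the first three components are distributed as under $\mathbb P_C$, while $(J_j,\mathbf z_j)$ is independent of them with law $\mathrm{Unif}(\Gamma_j)\otimes\nu$. The event in the lemma has $\mathbb Q$-probability at most $p^{\mu-1+o(1)}$.

Averaging over the positions of the features in $A\setminus C$, the law of $V$ under $\mathbb P_A$ has density

$$\Lambda=\frac{1}{\prod_{k\in A\setminus C}|\Gamma_k|}\ \sum_{(i_k)\in\prod_{k\in A\setminus C}\Gamma_k}\frac{g_{A+j}\big(\mathbf z_C,(\mathbf x_{i_k})_k,\mathbf z_j,\mathbf y\big)}{g_C(\mathbf z_C,\mathbf y)}$$

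with respect to $\mathbb Q$.

We bound its conditional mean given $h$ under $\mathbb P_A$. For a term of the sum, let $B=C\cup\{k:i_k=J_k\}$. The columns $\mathbf x_{i_k}$ with $k\notin B$ are independent draws from $\nu$. Integrating them out shows that the term has conditional mean $g_{B+j}/g_C$. The fraction of terms with a given $B$ is at most $p^{-|B\setminus C|+o(1)}$. By (8) and (2),

$$\begin{aligned}\mathbb E_A[\Lambda\mid h]&\le\sum_{C\subseteq B\subseteq A}p^{\,cI(B+j)-cI(C)-|B\setminus C|+o_P(1)}\\&=\sum_{C\subseteq B\subseteq A}p^{\,1+W(B+j)-W(C)+o_P(1)}\ \le\ p^{\,1-\lambda+o_P(1)}.\end{aligned}$$

Put $\delta=(\lambda-\mu)/2$. The conditional Markov inequality gives $\mathbb P_A(\Lambda>p^{1-\lambda+\delta})=o(1)$. The event in the lemma therefore has probability at most

$$o(1)+p^{1-\lambda+\delta}\,p^{\mu-1+o(1)}=o(1).\qquad∎$$

**Lemma 9.** *Uniformly over closed sets $U$ and sets $A'\supseteq A(U)$, the laws of $(h,\pi_U)$ under $\mathbb P_{A(U)}$ and $\mathbb P_{A'}$ are at total variation distance $o(1)$.*

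*Proof.* **Factorization.** Fix $\mathbf y$ and a value $\pi$ of $\pi_U$. Let $\mathcal R_j$ be the set of contents of block $j$ that produce the message prescribed by $\pi$ at every visit of $j$ in $U$, given the earlier messages in $\pi$. By property 1, $\pi_U=\pi$ exactly when each block $j$ lies in $\mathcal R_j$.

Define $r_j$ and $r_j(i,\mathbf x)$ from $\mathcal R_j$ as in Lemma 7. The blocks are independent given $h$, so for every $A$,

$$\mathbb P_A(\pi_U=\pi\mid h)=\prod_{j\in A}r_j(J_j,\mathbf z_j)\prod_{j\notin A}r_j. \tag{9}$$

Set $\ell_j=r_j(J_j,\mathbf z_j)/r_j$, with $\ell_j=1$ if $r_j=0$. The law of $h$ does not depend on $A$. For $A\subseteq A'$, the total variation distance between the two laws of $(h,\pi_U)$ is therefore

$$\mathbb E_A\Big(1-\prod_{j\in A'\setminus A}\ell_j\Big)_+\ \le\ \sum_{j\notin A}\mathbb E_A(1-\ell_j)_+. \tag{10}$$

**One uncaptured feature.** Take $A=A(U)$ and $j\notin A$. If $U$ contains no visit of $j$, then $\ell_j=1$. Otherwise let $v$ be the last visit of $j$ in $U$, which exists by property 3. Put $U_j=\{u:u\preceq v\}$ and $A^{(j)}=A(U_j)\subseteq A$.

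The closed set $U_j$ contains all visits of $j$ in $U$. So $\ell_j$ is a function of $(h,\pi_{U_j})$. Since $j\notin A$, the visit $v$ captured nothing, and its machine held exactly $A^{(j)}$. Regularity of $\mu$ then gives $\lambda(j\mid A^{(j)})>\mu$.

There are at most $2^\beta$ values of $\pi$, and $j\notin A^{(j)}$. Hence (9) gives

$$\mathbb P_{A^{(j)}}(r_j<4^{-\beta})\le2^{-\beta}.$$

Let $\eta=1/\log p$. If $r_j\ge4^{-\beta}$, let $\mathcal D=\{(i,\mathbf x):r_j(i,\mathbf x)<(1-\eta)r_j\}$. Otherwise let $\mathcal D=\emptyset$. This set is determined by $\mathbf y$ and the blocks. By Lemma 7 its measure is at most

$$\frac{2\beta\log4}{\eta^2|\Gamma_j|}\le p^{\mu-1+o(1)}.$$

Lemma 8 now yields

$$\mathbb E_{A^{(j)}}(1-\ell_j)_+\le\eta+2^{-\beta}+\mathbb P_{A^{(j)}}\big((J_j,\mathbf z_j)\in\mathcal D\big)\le\zeta, \tag{11}$$

where $\zeta=o(1)$ does not depend on $U$ or $j$.

**Induction.** Let $\zeta_{-1}=0$ and $\zeta_k=s(\zeta+\zeta_{k-1})$. We show by induction on $k=|A(U)|$ that the distance in the lemma is at most $\zeta_k$.

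Consider a nonzero term of (10). If $A^{(j)}=A$, it is at most $\zeta$ by (11). Otherwise $|A^{(j)}|<k$. The induction hypothesis for $U_j$ then says that the laws of $(h,\pi_{U_j})$ under $\mathbb P_{A^{(j)}}$ and $\mathbb P_A$ are within $\zeta_{k-1}$. Since $(1-\ell_j)_+$ is a function of this pair with values in $[0,1]$, the term is at most $\zeta+\zeta_{k-1}$.

Summing over $j$ gives $\zeta_k$. As $s$ is fixed, $\zeta_s=o(1)$. ∎

*Proof of Theorem 2.* Apply Lemma 9 with $U=U^*$ and $A'=S$. Property 2 gives part (i), after averaging over the conditionings.

Under $\mathbb P_{A^*}$, each $J_j$ with $j\notin A^*$ is uniform in $\Gamma_j$ and independent of $\mathbf y$ and the blocks. A list of $p^{1-\varepsilon}$ indices therefore contains it with probability at most $p^{-\varepsilon+o(1)}$. Lemma 9 transfers this bound to $\mathbb P_S$ with an additive error $o(1)$, which gives part (ii). ∎

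### A.3 Proof of Theorem 3

**Lemma 10.** *For $j\notin A$,*

$$\lambda(j\mid A)=\min_{B\subseteq A}\ \max_{C\subseteq B}\ \big[W(C)-W(B+j)\big].$$

*In particular, $\lambda(j\mid A)$ does not increase when $A$ grows.*

*Proof.* Choosing $B$ to maximize $W(B+j)$ shows that the right side is at most $\lambda(j\mid A)$. Conversely, let $C^*$ maximize $W$ among subsets of $A$. For any $B\subseteq A$, supermodularity applied to $B+j$ and $C^*$ gives

$$W(B\cap C^*)-W(B+j)\ \ge\ W(C^*)-W\big((B\cup C^*)+j\big)\ \ge\ \lambda(j\mid A).\qquad∎$$

*Proof of Theorem 3.* (a) Suppose that at the start of a phase every machine's set contains $A\ne S$. By (6), some $j\notin A$ has $\lambda(j\mid A)<\mu$. By Lemma 10, any machine that loads $J_j$ during the phase holds $j$ afterwards. All machines hold $j$ by the end of the phase. So $A^*=S$ after $s$ phases, and Theorem 1 applies.

(b) Increase $\mu$ slightly so that it is regular and still below $\mu^*$. Merge all machines into one that stores all their states. The resulting schedule satisfies Assumption 2. By (6), some $A\subsetneq S$ has $\lambda(j\mid A)>\mu$ for all $j\notin A$. By Lemma 10, the captured set never leaves $A$. Now apply Theorem 2(ii).

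(c) The set $A^*$ depends only on the relative arrival order of the relevant features, which is uniform. On $\{A^*=S\}$, IS fails with probability $o(1)$ by Theorem 1. On the complement, every algorithm succeeds with probability $o(1)$ by Theorem 2(ii). ∎

We also verify the remark after (5). Suppose $W(C)>W(S)$. Compare the true law with the law in which only the features in $C$ are placed in the matrix. Under the latter, any estimator equals $J_S$ with probability $O(p^{-|S\setminus C|})$. Given the positions, the likelihood ratio is $g_S/g_C$. By (8), for every $\delta>0$ the true success probability is at most $o(1)+O(p^{W(S)-W(C)+\delta})$. This tends to zero for small $\delta$.

### A.4 Proof of Theorem 4

Let $H_2$ be the binary entropy function in bits. Choose $k\ge2$ with $2H_2(1/k)<\varepsilon$. Put $s=k+1$ and $n=\lceil2\log_2p\rceil$.

**The law.** Each feature is a pair $Z_j=(Z_j',Z_j'')$ of uniform bits, and all these bits are independent. Let

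$$Y=\big(Z_1',\dots,Z_k',\ Z_1''\oplus\dots\oplus Z_s''\big).$$

Bit strings are encoded as real numbers. Write $\mathbf y_1,\dots,\mathbf y_s$ for the components of the label vector.

We have $W(B)=2|B\cap[k]|-|B|$ for $B\ne S$, and $W(S)=s$. So (5) holds. Also $\lambda(a\mid\emptyset)=-1$ for $a\le k$, and $\lambda(s\mid A)=1$ for $A\subsetneq[k]$.

**The schedule.** Split $[p]$ into $s$ nearly equal parts. Let $E$ be the event that $J_j$ lies in part $j$ for every $j$. Its probability tends to $s^{-s}$. Use $k$ scouts, $k$ workers and a center, which produces the output.

1. Scout $a$ loads part $a$. It then sends to the center and to every worker except worker $a$.
2. Each worker loads all of part $s$ and then sends to the center.

On $E$, worker $a$ holds $[k]\setminus\{a\}$ when it loads $J_s$. Hence $A^*=[k]$ for every $\mu\in[0,1)$, which proves (i).

**The algorithm.** Scout $a$ keeps the first column $i$ with $\mathbf x_i'=\mathbf y_a$. It reports $i$ and $\mathbf u_a=\mathbf x_i''$. Given $E$, this column is $J_a$ except with probability at most $p2^{-n}$.

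We now use the protocol of [3]. For a column $i$ in part $s$, consider the following polynomial over $\mathbb F_2$ in the entries of $\mathbf u_1,\dots,\mathbf u_k$:

$$\phi_i=\prod_{t=1}^n\big(1+x''_{i,t}+y_{s,t}+u_{1,t}+\dots+u_{k,t}\big).$$

It equals $1$ exactly when $\mathbf x_i''=\mathbf y_s\oplus\mathbf u_1\oplus\dots\oplus\mathbf u_k$. It is multilinear of degree at most $n$. So each of its monomials has degree at most $n/k$ in some $\mathbf u_a$. Assign the monomial to the first such $a$.

On loading column $i$, worker $a$ sums its monomials of $\phi_i$ and substitutes the known vectors $\mathbf u_b$ for $b\ne a$. This leaves a polynomial in $\mathbf u_a$ of degree at most $n/k$. The worker multiplies it by the binary expansion of $i$, viewed as a vector over $\mathbb F_2$, and adds the result to a running total. The total occupies

$$O(\log p)\sum_{l\le n/k}\binom nl\ \le\ p^{\,2H_2(1/k)+o(1)}$$

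bits.

The center knows every $\mathbf u_a$. It evaluates the $k$ totals and adds them. The result is the sum of the binary expansions of all $i$ in part $s$ with $\phi_i=1$. If the scouts are correct, column $J_s$ has $\phi_{J_s}=1$. An irrelevant column matches $\mathbf z_s''$ with probability $2^{-n}$. So, given $E$, the center obtains all of $J_1,\dots,J_s$ with probability $1-O(1/p)$. For large $p$ every machine uses at most $p^\varepsilon$ bits, which proves (ii). ∎
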